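\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\w{{\omega}}
\def\dint{\textup{d}}
\def\Bin{\operatorname{Bin}}

\begin{document}

\title[Monotonicity for arbitrary densities]{Monotonicity of face numbers of
random polytopes for arbitrary densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to which sample size do the expected face numbers of a random polytope in
$\R^d$ increase, whatever the density of the points? For facets the answer is
exactly $2d$ if $d$ is sufficiently large, and it is $5$ in the plane. For
vertices it is $2d-\Theta(\sqrt{d\log d})$. For faces with at least
$\sqrt d\log^5d$ vertices and large $d$ we determine it up to an error of one.
The main step is the construction of densities for which a lower bound coming
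from Wendel's formula is asymptotically attained.
\end{abstract}

\maketitle

\section{Introduction}

Consider independent random points $X_1,X_2,\dots$ in $\R^d$, $d\ge2$, with a
common density $\phi$, and the random polytopes $P_n=[X_1,\dots,X_n]$ spanned
by them. For $n\ge d+1$ these are almost surely simplicial. We write
$f_{k-1}(P_n)$ for the number of faces with $k$ vertices, $1\le k\le d$.

For many densities $\E f_{k-1}(P_n)$ is known to increase with $n$. Devillers
et al.\ \cite{DGGMR} proved this for uniform points in a planar convex body.
Beermann and Reitzner \cite{BR} treated the facets of Gaussian polytopes and of
random polytopes in a ball, and Bonnet et al.\ \cite{Bon} those of beta-type
polytopes. For these models all faces are covered by Kabluchko and Th\"ale
\cite{KT} and by Kabluchko, Th\"ale and Zaporozhets \cite{KTZ}. Recently Aiger
\cite{Ai} settled uniform points in three-dimensional convex bodies, and Pafis
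and Tziotziou \cite{PT} the number of vertices for convex bodies of any
dimension. In the opposite direction, Devroye \cite{Dev} and B\'ar\'any et al.\
\cite{BFGHR} constructed distributions for which the expected number of
vertices oscillates.

The proof in \cite{BR} has two parts. First the increment of $\E f_{d-1}(P_n)$
is written, for a general density, as an integral against a kernel which changes
sign. Then the negative part is controlled by a concavity property of the
particular density. This note is about how much monotonicity survives without
the second part. Section 2 contains the positive result and Section 3 shows how
far it is optimal. All proofs are collected in the Appendix.

\section{Monotonicity of the number of faces for all densities}

Denote by $N_k=N_k(d)$ the supremum of all $N$ such that
$$
\E f_{k-1}(P_{d+1})\le \E f_{k-1}(P_{d+2})\le\dots\le \E f_{k-1}(P_N)
$$
holds for \emph{every} density in $\R^d$. How large is $N_k$? We are not aware
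of earlier work on this question.

For integers $m\ge1$ and $\rho$ let
$$
q(m,\rho)=2^{1-m}\sum_{i=0}^{\rho-1}\binom{m-1}{i}
=\P\big(\Bin(m-1,\tfrac12)\le\rho-1\big),
$$
and let $q(0,\rho)$ be $1$ for $\rho\ge1$ and $0$ otherwise. By Wendel's theorem
\cite{We}, this is the probability that $m$ symmetrically distributed
independent points in general position in $\R^\rho$ do not surround the origin.
Put
$$
D_k(n)=\binom nk\, q(n-k,d+1-k),\qquad n\ge d+1 .
$$
This is the expected number of $k$-faces of the cone spanned by $n$ symmetric
random vectors in $\R^{d+1}$, see Donoho and Tanner \cite{DT}. The sequence
$D_k$ is unimodal and tends to zero. Let $W_k=W_k(d)$ be the last $n$ at which
it is maximal. For facets we have $D_d(n)=\binom nd2^{d+1-n}$ and $W_d=2d$.

\begin{theorem}\label{th:mon}
For every density in $\R^d$ and $1\le k\le d$, the quotient
$\E f_{k-1}(P_n)/D_k(n)$ equals $1$ for $n=d+1$ and is strictly increasing in
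$n$. Hence $N_k\ge W_k$, and in particular
$$
\E f_{d-1}(P_{d+1})<\E f_{d-1}(P_{d+2})<\dots<\E f_{d-1}(P_{2d}).
$$
\end{theorem}

The inequality $\E f_{k-1}(P_n)\ge D_k(n)$ is due to Leroux
\cite[Theorem 9]{Le}, who derived it by projection from the bound of Wagner and
Welzl \cite{WW}. Theorem \ref{th:mon} follows when his argument is combined
with the symmetry of their $h$-function. Hayakawa, Lyons and Oberhauser
\cite[Proposition 7]{HLO} used this symmetry in a similar way to compare
different sample sizes.

\section{Failure of monotonicity}

It is far from clear that $D_k$ is the right sequence to compare with. It
belongs to random cones which may fill the whole space, whereas the vectors
$(X_i,1)$ always lie in an open halfspace. Leroux \cite{Le}, whose work is the
closest to ours, gave examples showing that his bounds on neighborliness and on
the proportion of $k$-sets which are faces are essentially optimal for
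$n\sim\alpha d$. A much finer precision is needed here, since $D_d(2d+1)$ is
smaller than $D_d(2d)$ only by the factor $1-\frac1{2d+2}$. Our main result
says that $W_k$ nevertheless gives the answer, at least when $k$ is not too
small.

\begin{theorem}\label{th:main}
There is an absolute constant $d_0$ such that (a) and (b) hold for $d\ge d_0$.
\begin{enumerate}
\item[(a)] We have $N_d=2d$. Thus there is a density with
$$\E f_{d-1}(P_{2d+1})<\E f_{d-1}(P_{2d}).$$
Moreover $N_k\le 2d$ for all $1\le k\le d$.
\item[(b)] If $k\ge d^{1/4}\log^3d$, then
$$
0\le N_k-W_k\le
\Big\lceil \log^5 d\cdot\max\Big\{\frac{\sqrt d}{k},\frac d{k^2}\Big\}\Big\rceil .
$$
In particular $N_k\in\{W_k,W_k+1\}$ for $k\ge\sqrt d\log^5d$.
\end{enumerate}
Furthermore, as $d\to\infty$:
\begin{enumerate}
\item[(c)] If $k/d\to\alpha\in(0,1)$ and
$r_\alpha=\frac{4(1-\alpha)^2}{\alpha(2-\alpha)}$ is not an integer, then
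eventually $N_k=W_k=2d-\lceil r_\alpha\rceil$.
\item[(d)] Uniformly in $1\le k\le d^{1/4}\log^3d$,
$$
(1-o(1))\sqrt{d\log d}\le 2d-N_k\le(\sqrt2+o(1))\sqrt{d\log d}.
$$
\end{enumerate}
\end{theorem}

For example, in high dimensions the expected number of faces with
$\lfloor d/2\rfloor$ vertices always increases up to $n=2d-2$ and can drop at
the next step. The same construction gives the asymptotic minimum of the face
numbers.

\begin{theorem}\label{th:min}
There is an absolute constant $C$ such that for $d\ge d_0$ and
$\log^4d\le k\le d$ some density satisfies
$$
\E f_{k-1}(P_n)\le\Big(1+\frac{C\log^4d}{k}\Big)D_k(n)
\qquad\text{for all } d+1\le n\le W_k .
$$
In particular $\inf_\phi\E f_{d-1}(P_{2d})\sim 2^{d+1}/\sqrt{\pi d}$ as
$d\to\infty$.
\end{theorem}

Some restriction on the dimension in Theorem \ref{th:main}(a) is necessary.

\begin{theorem}\label{th:plane}
In the plane $N_1=N_2=5$.
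\end{theorem}

The function $f_{k-1}$ is bounded and locally constant on $n$-tuples in general
position. By weak approximation, the distributions violating monotonicity can
therefore be taken uniform on finite unions of balls.

Some questions remain open. We have not computed $d_0$, and we do not know the
first dimension in which $N_d=2d$. We also do not know whether
$(2d-N_1)/\sqrt{d\log d}$ converges, or where in $[1,\sqrt2]$ its limit would
lie.

\section{Appendix: Face numbers of random polytopes}

We fix $k$, put $\rho=d+1-k$, and write $D,W,N$ for $D_k,W_k,N_k$. The letters
$c,C$ denote positive absolute constants which may change from line to line.

We use the following theorem of Wagner and Welzl \cite{WW}, see also
\cite[Section 2]{HLO}. For independent points $Y_i$ with a common density in
$\R^\rho$ there is a function $h$ on $[0,1]$ with $h(y)=h(1-y)$ and
$0\le h(y)\le h_0(y)=\frac{\rho+1}2\min\{y,1-y\}^\rho$ such that
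$$
\P(0\in[Y_1,\dots,Y_m])=2\binom m{\rho+1}\int_0^1y^{m-\rho-1}h(y)\,\dint y,
\qquad m\ge\rho+1 .
$$
With $h_0$ in place of $h$ the right-hand side equals $1-q(m,\rho)$.

\begin{lemma}\label{le:rep}
For every density and $n\ge d+2$,
\begin{equation}\label{eq:rep}
\E f_{k-1}(P_n)=D(n)+B(n)\mu(n),\qquad B(n)=2^{-n}\binom n{d+2},
\end{equation}
where the sequence $\mu$ is positive, nondecreasing and convex.
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_k$ and project along their affine hull onto
$\R^\rho$, sending this hull to the origin. Almost surely $[X_1,\dots,X_k]$ is
a face if and only if the origin is not in the convex hull of the other $n-k$
projected points. This has conditional probability
$$
q(n-k,\rho)+2\binom{n-k}{d+2-k}\int_0^1y^{n-d-2}(h_0-h)(y)\,\dint y .
$$
Multiply by $\binom nk$, use
$\binom nk\binom{n-k}{d+2-k}=\binom n{d+2}\binom{d+2}k$, and substitute
$2y=1+t$. Since $h_0-h$ is nonnegative and symmetric, we obtain \eqref{eq:rep}
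with $\mu$ a nonnegative mixture of the sequences
$(1+t)^{n-d-2}+(1-t)^{n-d-2}$, $|t|\le1$. Each of them is positive,
nondecreasing and convex. Finally $\mu$ does not vanish identically, because
$D(n)\to0$.
\end{proof}

To study $D$, define for $n\ge d+2$
$$
t_l(n)=\prod_{i=0}^{l-1}\frac{d-k-i}{n-d-1+i},\qquad
S(n)=\sum_{l=0}^{d-k}t_l(n),\qquad Q(n)=\frac n{2kS(n)} .
$$
Then $q(n-k-1,\rho)=2^{k+2-n}\binom{n-k-2}{d-k}S(n)$, and Pascal's rule gives
\begin{equation}\label{eq:haz}
q(n-k,\rho)=\Big(1-\frac1{2S(n)}\Big)\,q(n-k-1,\rho).
\end{equation}
These two identities yield
\begin{equation}\label{eq:ratio}
\frac{D(n)}{D(n-1)}=1-\frac k{n-k}\big(Q(n)-1\big)
=\frac{n(n-k-1)}{2(n-k)(n-d-1)}\cdot\frac{S(n+1)}{S(n)} .
\end{equation}
The first factor on the right lies between $\frac n{2(n-d)}$ and
$\frac n{2(n-d-1)}$. Furthermore
\begin{equation}\label{eq:t}
t_l(n+1)=t_l(n)\Big(1-\frac l{n-d-1+l}\Big),
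\end{equation}
so $S$ is nonincreasing and log-convex. Hence $Q$ is strictly increasing, $D$
is unimodal, and $Q(n)>1$ exactly for $n>W$.

\begin{proof}[Proof of Theorem \ref{th:mon}]
For $n=d+1$ both sequences equal $\binom{d+1}k$. For $n\ge d+3$ we have
$$
\frac{B(n)}{B(n-1)}=\frac n{2(n-d-2)}>\frac{D(n)}{D(n-1)} .
$$
The theorem now follows from Lemma \ref{le:rep}.
\end{proof}

For the other theorems we need more precise information near the maximum. Put
$$
r=2d-W,\qquad \lambda=\min\{d/k,\sqrt d\},\qquad
L=\lfloor\sqrt{d/\log d}\rfloor .
$$

\begin{lemma}\label{le:D}
For large $d$ and all $1\le k\le d$ the following holds.
\begin{enumerate}
\item[(a)] $Q(2d+1)\ge1+\frac1{2d}$ and
$\max\{0,\frac\lambda{24}-3\}\le r\le1+2\sqrt{d\log(16\sqrt d)}$.
\item[(b)] $Q(W+1+s)\ge1+cs\lambda/d$ for $0\le s\le L$.
\item[(c)] $S(n)\ge cd/k$ and $D(n)\ge cD(W)$ for $W\le n\le W+2L+1$.
\end{enumerate}
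\end{lemma}

\begin{proof}
We have $S(2d+1)\le\sum_l(1-k/d)^l=d/k$. This gives the bound for $Q(2d+1)$
and $r\ge0$.

Let $l_0=\lfloor\lambda/8\rfloor$. We claim that for $d+2\le n\le2d+\sqrt d$,
\begin{equation}\label{eq:S}
S(n)\ge\frac\lambda{16},\qquad \frac{S(n+1)}{S(n)}\le1-\frac{l_0}{3n}.
\end{equation}
This is trivial if $l_0=0$. Otherwise, for $l\le\lambda$,
$$
\frac{t_{l+1}(n)}{t_l(n)}\ge1-\frac{k+\sqrt d+2l}{d}\ge1-\frac4\lambda .
$$
Hence $t_l\ge\frac12$ for $l\le l_0$, which proves the first inequality. Also
$t_{l+l_0}\ge\frac12t_l$ for $l<l_0$, so the terms with $l\ge l_0$ carry at
least a third of $S(n)$. The second inequality follows from \eqref{eq:t}. It
implies $Q(n+1)/Q(n)\ge1+\frac{l_0+1}{3n}$ and thus (b).

Suppose $r\ge1$. For $n=2d-i$ with $1\le i<r$ we have $D(n)<D(n-1)$, and
\eqref{eq:ratio} gives $S(n)/S(n+1)\ge\frac{2d-i}{2d-2i}\ge e^{i/(2d)}$. Since
$S(W+1)\le d/k$,
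$$
e^{r(r-1)/(4d)}\le\frac{S(W+1)}{S(2d)}\le\frac{16d}{k\lambda}\le16\sqrt d .
$$
This is the upper bound for $r$. In particular $W\ge d+2$. From
$D(W)\ge D(W-1)$ and \eqref{eq:ratio} we get
\begin{equation}\label{eq:SW}
\frac{S(W+1)}{S(W)}\ge\frac{2(W-d-1)}W=1-\frac{r+2}W .
\end{equation}
Comparison with \eqref{eq:S} shows $r+2\ge l_0/3$, which completes (a).

By \eqref{eq:SW} and log-convexity, $S(n+1)/S(n)\ge1-C/L$ for all $n\ge W$. By
\eqref{eq:ratio}, also $D(n)/D(n-1)\ge1-C/L$ for $W<n\le W+2L+1$. Since
$S(W)\ge W/(2k)$, part (c) follows.
\end{proof}

\subsection{Random Polytopes on Needles}

The density itself is chosen at random. Let $K$ and $M$ be positive integers
and let $U_1,\dots,U_K,V_1,\dots,V_K$ be independent standard Gaussian vectors
in $\R^d$. Put
\begin{equation}\label{eq:X}
X_i=\frac1{\tau_i}\big(\sigma_iM^{2a_i}U_{a_i}+M^{2a_i-1}V_{a_i}+\xi_i\big).
\end{equation}
Here $a_i$ is uniform on $\{1,\dots,K\}$, $\sigma_i$ is a uniform sign,
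$\tau_i$ is uniform on $[1,2]$, $\xi_i$ is standard Gaussian, and all these
variables are independent. Given the $U_a$ and $V_a$, the points $X_i$ are
independent with a common density. We say that the index $i$ lies in the
\emph{cell} $a_i$ and on the \emph{needle} $(a_i,\sigma_i)$.

For large $M$ a cell consists of two thin needles which point to the origin
from almost opposite directions. Widely separated radii are familiar from
distributions with slowly varying tails \cite{AFGP}. The additional idea is a
birthday effect. We shall choose $K$ such that most $k$-sets contain two points
of one needle, while cells with three points have little influence. Such a
pair forces a supporting hyperplane to pass close to the origin, and from there
the sample looks symmetric.

Let $F_M(n)$ be the expectation of $f_{k-1}(P_n)$ with respect to all
variables, including the $U_a$ and $V_a$. By averaging, $F_M$ has a
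representation as in Lemma \ref{le:rep}. If $F_M(n)<F_M(n')$ for some $n'<n$,
then the same inequality holds for one of the densities, and so $N<n$.

Call a $k$-set $I\subset\{1,\dots,n\}$ \emph{persistent} if $[X_i:i\in I]$ is a
face of $P_n$ for infinitely many $M$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\limsup_{M\to\infty}F_M(n)\le\E\,\#\{\text{persistent sets}\}.
\end{equation}
If $I$ is persistent, then along a subsequence there are unit vectors
$\w_M\to\w$ and numbers $p_M\to p\in[-\infty,\infty]$ such that for all $i$
\begin{equation}\label{eq:supp}
\sigma_iM^{2a_i}\langle\w_M,U_{a_i}\rangle+M^{2a_i-1}\langle\w_M,V_{a_i}\rangle
+\langle\w_M,\xi_i\rangle+p_M\tau_i\ge0,
\end{equation}
with equality for $i\in I$. For a cell $a$ with $p_M=o(M^{2a-1})$ we draw two
conclusions. The first comes from dividing \eqref{eq:supp} by $M^{2a}$, the
second from adding two of these inequalities and dividing by $M^{2a-1}$.
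\begin{enumerate}
\item[(i)] For $i$ in the cell, $\sigma_i\langle\w,U_a\rangle\ge0$, with
equality if $i\in I$.
\item[(ii)] If both needles of the cell are occupied, then
$\langle\w,U_a\rangle=0$ and $\langle\w,V_a\rangle\ge0$, with equality if both
needles meet $I$.
\end{enumerate}
For every cell, subtraction gives a third conclusion.
\begin{enumerate}
\item[(iii)] If $i\in I$ and $l$ lie on the same needle, then
$\langle\w_M,\xi_l-\xi_i\rangle+p_M(\tau_l-\tau_i)\ge0$, with equality if
$l\in I$.
\end{enumerate}
We count the solvable systems by the following variant of Wendel's argument.

\begin{lemma}\label{le:wendel}
Let $v_1,\dots,v_{e+m}$ be random vectors in $\R^d\times\R$. Assume that, given
their last coordinates, the remaining coordinates have a joint density. Assume
also that the joint law is invariant under changing the sign of any of
$v_{e+1},\dots,v_{e+m}$. Then the probability that some $z=(\w,p)$ with
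$\w\ne0$ satisfies
$$
\langle z,v_i\rangle=0\quad(i\le e),\qquad\langle z,v_i\rangle\ge0\quad(i>e)
$$
is at most $q(m,d+1-e)$. If all last coordinates vanish, it is at most
$q(m,d-e)$.
\end{lemma}

\begin{proof}
Almost surely any $d$ or fewer of the vectors are linearly independent, and any
$d+1$ of them span either $\R^{d+1}$ or $\R^d\times\{0\}$. So a solution $z$ is
orthogonal to at most $d$ of the vectors, and these are linearly independent.
Thus $e\le d$, and $z$ can be perturbed to a solution for which all $m$
inequalities are strict. For $m\ge1$, Schl\"afli's bound says that $m$ linear
functionals on a space of dimension $d+1-e$ realize at most $2^mq(m,d+1-e)$
strict sign patterns. By symmetry all $2^m$ patterns are equally likely to be
realized. This proves the first claim, which for $m=0$ follows from $e\le d$.
For the second claim add one equation with the vector $(g,1)$, where $g$ is an
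independent Gaussian vector. It only determines $p$.
\end{proof}

\begin{lemma}\label{le:bounded}
Fix a $k$-set $I$, and let $Y$ be the number of indices outside $I$ which lie
in cells with at least three indices. Given $a_1,\dots,a_n$, the probability
that $I$ is persistent with a finite $p$ is at most $q(n-k-Y,\rho)$.
\end{lemma}

\begin{proof}
Discard those $Y$ indices and condition on the signs as well. For finite $p$,
conclusions (i) and (ii) hold in all cells, and (iii) passes to the limit. We
keep the following conditions on $z=(\w,p)$, each described by its vector.
\begin{itemize}
\item A cell with $j\ge1$ indices of $I$ gives $j$ equations. One has the
vector $(U_a,0)$, and one has the vector $(V_a,0)$ if both needles meet $I$.
The others have the vectors $(\xi_l-\xi_i,\tau_l-\tau_i)$, where $i$ is the
first and $l$ a further index of $I$ on a needle.
\item A cell with exactly two indices $i\in I$ and $l\notin I$ gives in
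addition one inequality. Its vector is $(V_a,0)$ if $\sigma_i\ne\sigma_l$, and
$(\xi_l-\xi_i,\tau_l-\tau_i)$ otherwise.
\item A cell whose only index $i$ is outside $I$ gives the inequality
$(\sigma_iU_a,0)$.
\item A cell with exactly two indices, both outside $I$, gives the inequality
$(\sigma U_a,0)$ if both have the sign $\sigma$. If the signs differ, it gives
the equation $(U_a,0)$ and the inequality $(V_a,0)$.
\end{itemize}
The vectors of the inequalities are symmetric, independent of each other, and
independent of the vectors of the equations. Given the $\tau_i$, the first $d$
coordinates of all vectors form a nondegenerate Gaussian family. So Lemma
\ref{le:wendel} applies.

Let $m=n-k-Y$. Let $\nu$ be the number of cells of the last kind, and $J$ the
number of those in which the signs differ. There are $k+J$ equations and
$m-\nu$ inequalities. Given only the $a_i$, the variable $J$ has the
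distribution $\Bin(\nu,\frac12)$. Hence the probability is at most
$$
\E\,q(m-\nu,\rho-J)=q(m,\rho).
$$
Indeed, this is trivial for $\nu=0$. Otherwise $m-\nu\ge1$, and the identity
is the addition of two independent binomial variables.
\end{proof}

Below we use that multinomial vectors are negatively associated \cite{JP}. That
is, for nonnegative functions of disjoint groups of coordinates, all
nondecreasing or all nonincreasing, the expectation of the product is at most
the product of the expectations.

\begin{lemma}\label{le:unbounded}
Let $d$ be large, $d<n\le2.2d$, and let $K\ge n$ be divisible by $4$. The
expected number of sets which are persistent with $p=\pm\infty$ is at most
$$
Cd^3D(W)\Big((3/4)^k+Kd^2e^{-ckd/K}\Big).
$$
\end{lemma}

\begin{proof}
Put
$$
\beta=\frac\rho{d+1},\qquad\theta=\frac{1+\beta}2=1-\frac k{2d+2},\qquad
\Gamma=\beta^{-\rho}(1-\theta)^{-k}.
$$
The trinomial distribution with $2d+2$ trials and probabilities
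$1-\theta,\frac\beta2,\frac12$ has its mode at $(k,\rho,d+1)$, and the mode has
probability at least $(2d+3)^{-2}$. Keeping only the last term of the sum
defining $q(2d+2-k,\rho)$, we find
\begin{equation}\label{eq:Gamma}
D(W)\ge D(2d+2)\ge\frac{2\rho}{2d+2-k}\cdot
\frac{(2d+2)!\,2^{k-2d-2}}{k!\,\rho!\,(d+1)!}\ge cd^{-3}\Gamma .
\end{equation}

For a $k$-set $I$ let $b=\min_{i\in I}a_i$. The expected number of all $k$-sets
with $b>3K/4$ is
$$
\binom nk4^{-k}\le\Big(\frac{\exp(1)\,n}{4k}\Big)^k\le(3/4)^k\,\Gamma .
$$

Now let $b\le3K/4$, and let $I$ be persistent with $p=\pm\infty$. Almost surely
the $\tau_i$ are distinct. By (iii) the indices of $I$ lie on $k$ different
needles, and either each has the smallest or each has the largest value of
$\tau$ on its needle. So a set $G$ of $k$ occupied needles belongs to at most
two such sets $I$. Equality in \eqref{eq:supp} for an index in the cell $b$
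shows $p_M=O(M^{2b})$. Hence (i) and (ii) hold in all cells $a>b$.

Condition on all $a_i$ and $\sigma_i$, and fix $G$. A cell $a>b$ with one
occupied needle gives an equation for $\w$ if this needle is in $G$, and an
inequality otherwise. A cell $a>b$ with two occupied needles gives two
equations if both are in $G$, and one equation and one inequality otherwise.
Let $e$ and $m$ be the total numbers of equations and inequalities. By Lemma
\ref{le:wendel} and Markov's inequality for $\beta^{\Bin(m-1,1/2)}$, the system
has a solution $\w\neq0$ with probability at most
$$
q(m,d-e)\le2\beta^{1-d}\beta^e\theta^m .
$$
The bound is also valid for $m=0$.

Put $y=(1-\theta)/\beta\le d$. We sum $y^{|G|}\beta^e\theta^m$ over all sets
$G$ of occupied needles, of any size, whose first cell is $b$. This sum is a
product over the cells. Cells $a<b$ and empty cells contribute $1$, and the
cell $b$ contributes at most $(1+y)^2$. A cell $a>b$ with one occupied needle
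contributes $\theta+y\beta=1$. A cell $a>b$ with two occupied needles
contributes
$$
\beta\theta+2y\beta\theta+y^2\beta^2=1-\theta(1-\theta)\le1-\frac k{4d+4}.
$$
Let $Z$ be the number of cells $a>3K/4$ with two occupied needles. Since
$\beta^{1-d}y^{-k}\le\Gamma$, summation over $b$ bounds the expected number of
the sets $I$ under consideration by
$$
4K(1+y)^2\,\Gamma\;\E\Big(1-\frac k{4d+4}\Big)^Z .
$$
Both needles of a given cell are occupied with probability at least
$n(n-1)(2K)^{-2}(1-1/K)^{n-2}\ge cd^2/K^2$. By negative association the last
expectation is at most $(1-ckd/K^2)^{K/4}\le e^{-ckd/(4K)}$. Together with
\eqref{eq:Gamma} this proves the lemma.
\end{proof}

\subsection{The Case of Faces with Many Vertices}

Let $d$ be large and $k\ge\log^4d$. We choose
$$
K=4\lceil kd/\log^2d\rceil
$$
and consider $W\le n\le W+2L+1$. The bound of Lemma \ref{le:unbounded} is then
at most $D(W)/d$.

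To evaluate the bound of Lemma \ref{le:bounded}, put
$\kappa=q(n-k-1,\rho)/q(n-k,\rho)$. By \eqref{eq:haz} and Lemma
\ref{le:D}(c) we have $\kappa\le2$ and $\kappa-1\le Ck/d$. The quotient
$q(m-1,\rho)/q(m,\rho)$ equals $1$ for $1\le m\le\rho$, and it is nondecreasing
in $m$ by \eqref{eq:haz}. Therefore $q(n-k-Y,\rho)\le\kappa^Yq(n-k,\rho)$. A
given cell contains exactly $j$ indices with probability at most $(n/K)^j/j!$,
and $\kappa^j-1\le2^j(\kappa-1)$. Negative association gives
$$
\E\kappa^Y\le\Big(1+\sum_{j\ge3}(\kappa^j-1)\frac{(n/K)^j}{j!}\Big)^K
\le\exp\Big(C(\kappa-1)\frac{n^3}{K^2}\Big)\le1+\frac{C\log^4d}k .
$$
By \eqref{eq:fatou} we can now fix $M$ so large that $R=F_M-D$ satisfies
\begin{equation}\label{eq:R}
R(n)\le\frac{C\log^4d}k\,D(W)\qquad\text{for } W\le n\le W+2L+1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:min}]
By \eqref{eq:R}, one of the densities satisfies the claimed inequality for
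$n=W$. By Theorem \ref{th:mon} it satisfies it for all smaller $n$. The last
assertion follows from $D_d(2d)=2^{1-d}\binom{2d}d$ and Stirling's formula.
\end{proof}

Estimate \eqref{eq:R} alone is too weak to detect a drop of relative size
$1/d$. The missing factor comes from the convexity in Lemma \ref{le:rep}. Write
$R=B\mu$. By Lemma \ref{le:D}(a) we have $|B(n)/B(n-1)-1|\le C/L$ for
$W<n\le W+2L+1$, so $B$ changes only by a bounded factor in this range. For
$W<n\le W+L+1$ convexity gives $\mu(n)-\mu(n-1)\le\mu(n+L)/L$. Hence
\begin{align*}
R(n)-R(n-1)&=\big(B(n)-B(n-1)\big)\mu(n)+B(n-1)\big(\mu(n)-\mu(n-1)\big)\\
&\le\frac CL\,R(n+L)\le\frac{C\log^4d}{kL}\,D(W).
\end{align*}
On the other hand, \eqref{eq:ratio} and Lemma \ref{le:D}(c) show that
$$
D(n-1)-D(n)\ge c\,\frac kd\,\big(Q(n)-1\big)D(W).
$$
Thus there is an absolute constant $C_1$ such that $F_M(n)<F_M(n-1)$, and hence
$N\le n-1$, whenever
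\begin{equation}\label{eq:crit}
W<n\le W+L+1\quad\text{and}\quad
Q(n)-1\ge C_1\frac{\sqrt d\,(\log d)^{9/2}}{k^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main} for $k\ge d^{1/4}\log^3d$]
The lower bounds for $N$ come from Theorem \ref{th:mon}.

Let $s$ be the upper bound in (b). Then
$s=\lceil d^{3/2}\log^5d/(k^2\lambda)\rceil$, and the assumption on $k$ gives
$s\le\lceil\lambda/\log d\rceil\le L$ for large $d$. By Lemma \ref{le:D}(b),
condition \eqref{eq:crit} holds for $n=W+1+s$. This proves (b).

Next we show $N\le2d$. If $\lambda\ge96$, then $r\ge\lambda/96$ by Lemma
\ref{le:D}(a). So $s\le r$ for large $d$, and $N\le W+s\le2d$. If $\lambda<96$,
then $k>d/96$ and $s=1$. This suffices unless $W=2d$, and in that case
\eqref{eq:crit} holds for $n=2d+1$ because $Q(2d+1)-1\ge\frac1{2d}$. Since
$W_d=2d$, we obtain (a) for these $k$.

For (c) let $n=2d-i$ with a fixed integer $i$. Then $t_l(n)\to(1-\alpha)^l$, and
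$t_l(n)\le(1-\alpha/2)^l$ for all $l$ once $d$ is large. By \eqref{eq:t},
$$
\frac{S(n+1)}{S(n)}=1-\frac1d\Big(\frac{1-\alpha}\alpha+o(1)\Big).
$$
Inserting this into \eqref{eq:ratio} we get
$$
\frac{D(n)}{D(n-1)}
=1+\frac1d\Big(\frac{i+2}2-\frac1{2-\alpha}-\frac{1-\alpha}\alpha+o(1)\Big)
=1+\frac{i-r_\alpha+o(1)}{2d}.
$$
If $r_\alpha$ is not an integer, then eventually $W=2d-\lceil r_\alpha\rceil$
and $Q(W+1)-1\ge c_\alpha/d$ with some $c_\alpha>0$. So \eqref{eq:crit} holds
for $n=W+1$.
\end{proof}

\subsection{The Case of Faces with Few Vertices}

Let $k\le d^{1/4}\log^3d$. It remains to prove (d), which also implies
$N\le2d$ for these $k$. The upper bound in (d) follows from $N\ge W$ and Lemma
\ref{le:D}(a). For the lower bound fix $\gamma\in(0,1)$ and put
$$
K=\lceil d^{5/4}\rceil,\qquad n=2d-\lceil\gamma\sqrt{d\log d}\,\rceil,\qquad
n'=2d-\lceil3\sqrt{d\log d}\,\rceil .
$$
All following estimates are uniform in $k$.

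Let $\mathcal O$ be the event that there is a unit vector $\w$ with
$\sigma_i\langle\w,U_{a_i}\rangle\ge0$ for all $i\le n$, and with
$\langle\w,V_a\rangle\ge0$ for all cells with two occupied needles. If some set
is persistent with $p<\infty$, then $p_M$ is bounded from above, and
\eqref{eq:supp} implies $\mathcal O$ exactly as in (i) and (ii). So outside
$\mathcal O$ we always have $p=+\infty$. Then, by (iii), each index of a
persistent set has the smallest value of $\tau$ on its needle. If $Z'$ is the
number of occupied needles, there are thus at most
$$
\binom{Z'}k\le\binom nk\exp\Big(-\frac{k(n-Z')}n\Big)
$$
persistent sets outside $\mathcal O$.

Let $Y$ be the number of indices in cells with at least three indices. Repeat
the proof of Lemma \ref{le:bounded} with $I=\emptyset$. All last coordinates
now vanish, so the second claim of Lemma \ref{le:wendel} gives
$\P(\mathcal O\mid a_1,\dots,a_n)\le q(n-Y,d)$. Since
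$\E Y\le n^3/(2K^2)\le4\sqrt d$, we have $Y\le16\sqrt d$ with probability at
least $\frac34$. The usual moderate deviation estimate for the binomial
distribution yields
$$
1-\P(\mathcal O)\ge\tfrac34\Big(1-q\big(n-\lceil16\sqrt d\,\rceil,d\big)\Big)
=d^{-\gamma^2/4+o(1)} .
$$
Moreover $\E(n-Z')\sim n^2/(4K)\sim d^{3/4}$. Changing the needle of one index
changes $Z'$ by at most one. By the bounded differences inequality,
$n-Z'\ge\frac12d^{3/4}$ outside an event of probability $e^{-c\sqrt d}$. Because
$1-\exp(-kd^{-1/4}/4)\ge ckd^{-1/4}/\log^3d$, estimate \eqref{eq:fatou} gives
$$
\limsup_{M\to\infty}F_M(n)\le\binom nk\Big(1-k\,d^{-(1+\gamma^2)/4+o(1)}\Big).
$$
On the other hand $q(n'-k,\rho)\ge1-1/d$ by Hoeffding's inequality. So for
every $M$,
$$
F_M(n')\ge D(n')\ge\binom nk\Big(1-Ck\sqrt{\frac{\log d}d}\,\Big).
$$
Since $(1+\gamma^2)/4<\frac12$, we obtain $F_M(n)<F_M(n')$ for large $d$ and a
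suitable $M$. Hence $N<n$. As $\gamma<1$ was arbitrary, the proof of Theorem
\ref{th:main} is complete. \qed

\subsection{The Case of Random Polygons}

Let $d=2$, so that $f_0=f_1$. Let $T$ be the difference of the probabilities of
the two halfplanes bounded by the line through $X_1$ and $X_2$, and put
$m_j=\E|T|^j$. The facet formula used in \cite{BR} reads
$$
\E f_1(P_n)=\binom n2\,2^{2-n}\,\E\big[(1+T)^{n-2}+(1-T)^{n-2}\big].
$$
In particular $\E f_1(P_4)=3+3m_2$, so $3m_2$ is the probability that four
points are in convex position. Furthermore
\begin{align*}
\E f_1(P_5)-\E f_1(P_4)&=\tfrac12(9m_2-1),\\
\E f_1(P_6)-\E f_1(P_5)&=\tfrac58(6m_2+3m_4-1).
\end{align*}
By \'Abrego and Fern\'andez-Merchant \cite{AF} and Lov\'asz et al.\
\cite{LVWW}, any $n$ points in general position in the plane span at least
$(\frac38-o(1))\binom n4$ convex quadrilaterals. Applying this to a large
random sample gives $3m_2\ge\frac38$ for every density. Thus the first
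difference is positive, and $N_2\ge5$.

For the converse we use three arms, as is customary for rectilinear drawings
with few crossings. Let $e_1,e_2,e_3$ be unit vectors with sum zero. Take the
uniform distribution on three rectangles of width $\delta$ around the segments
$[e_i,2e_i]$, and let $\delta\to0$.

With probability $\frac23$ the points $X_1,X_2$ lie in different rectangles. In
the limit, their line cuts these two at independent uniform positions and
leaves the third on the side of the origin. So $|T|$ converges in distribution
to $|1+\eta_1+\eta_2|/3$, with $\eta_1,\eta_2$ independent and uniform on
$[-1,1]$. The second and fourth moments of this variable are $\frac5{27}$ and
$\frac{91}{1215}$.

With probability $\frac13$ the two points lie in the same rectangle. Their line
then separates the other two with probability tending to one. In that case
$|T|=|T'|/3$, where $T'$ is the variable $T$ for a single rectangle. Here
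$\E|T'|^4\le\E|T'|^2\le\frac13$, because $3\E|T'|^2$ is a probability.
Altogether
$$
\limsup_{\delta\to0}\,(6m_2+3m_4)\le
\frac23\Big(\frac{10}9+\frac{91}{405}\Big)+\frac13\Big(\frac29+\frac1{81}\Big)
=\frac{1177}{1215}<1 .
$$
So $\E f_1(P_6)<\E f_1(P_5)$ for small $\delta$. This proves Theorem
\ref{th:plane}. \qed

\end{document}
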